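# Clustering across groups without shared atoms: identifiability and rates under Dirichlet weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical mixtures usually match clusters across groups by making them identical. The hierarchical shot-noise Cox process and related models ask only that they be close, which raises the question of whether such clusters can be learned at all. We study finitely many clusters with Dirichlet weights, where every group draws its own version of each cluster, independently, from an unknown law on the space of distributions. The clusters have no parametric form and may share the same support. We assume that each cluster varies little between groups, compared with the differences between clusters. Under this condition, the number of clusters, the Dirichlet parameters and the laws of the random clusters are identifiable, and the condition is sharp in two respects. With $g$ groups of size $n$, the minimax risk for the Dirichlet parameters and the mean cluster distributions, in norms such as Kolmogorov's, is $g^{-1/2}+e^{-\Theta(n)}$. Thus the parametric rate survives the loss of exact sharing precisely when the group size is at least of order $\log g$. We also obtain labels that asymptotically attain the oracle misclassification risk, and a posterior contraction bound under a prior mass condition.

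## 1 Introduction

When data come in related groups, such as patients, documents or galaxy populations, one often wants clusters that have the same meaning in every group. The standard Bayesian tools are latent Dirichlet allocation (LDA, Blei et al., 2003) and the hierarchical Dirichlet process (Teh et al., 2006). In both, the groups differ only in their weights, and each cluster has exactly the same distribution in all of them.

Carminati et al. (2025) illustrate the cost of this rigidity. If a cluster moves slightly between groups, a model with shared atoms must either misfit the densities or split the cluster. Their hierarchical shot-noise Cox process (HSNCP) mixture lets each group have its own version of each cluster, and each version is itself a nonparametric mixture. Other models with perturbed components include those of Kim and Smyth (2006), Doyle and Elkan (2009) and Soriano and Ma (2019).

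This flexibility puts the meaning of a cluster in doubt. Consider two clusters with unknown densities, both positive on the whole line, that are shifted, rescaled and skewed at random in each group. The density of one group can be split into two parts in infinitely many ways. A difference between two groups may be due to the weights or to the shapes. Each new group also brings new infinite-dimensional unknowns.

Existing theory does not cover this situation. From a single sample, nonparametric components can be identified under separation and regularity conditions (Aragam et al., 2020). Grouped data allow arbitrary overlap, but the results we are aware of assume exact sharing. This is so for mixtures of product distributions (Vandermeulen and Scott, 2019; Ritchie et al., 2020; Wei and Nguyen, 2022) and for admixtures (Anandkumar et al., 2012; Nguyen, 2015). The closest results are the inverse inequalities of Do et al. (2025) for LDA and of Nguyen and Ho (2026) for Gaussian admixtures, in which the components are fixed and finite-dimensional. Nguyen (2016) estimates the base measure of Dirichlet-distributed groups, but does not divide it into clusters.

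We show that exact sharing can be dropped. We assume that the weights are Dirichlet, that the versions of different clusters are independent, and that a separation condition holds *in the space of distributions*, rather than in the sample space. Then the whole latent structure is identifiable, and it satisfies a Lipschitz inverse inequality up to an error exponentially small in the group size. The number of clusters and the Dirichlet concentration are unknown, and no smoothness or linear independence is required.

Section 2 defines the model and the separation condition. Section 3 treats identifiability, minimax rates and the allocation of observations, and Section 4 treats the posterior. We close with a discussion. The proofs are in the supplementary material.

## 2 Mixtures of random clusters

### 2.1 Background on Dirichlet means

Let $w\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$, $\alpha=\sum_j\alpha_j$ and $X=\sum_jw_jm_j$. For constants $m_j$, the Markov–Krein identity (Cifarelli and Regazzini, 1990; Lijoi and Regazzini, 2004) states that

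$$
\mathbb E(z-X)^{-\alpha}=\prod_j(z-m_j)^{-\alpha_j},\qquad \operatorname{Im}z>0. \tag{1}
$$

Here $X$ is the mean of a Dirichlet process $\mathrm{DP}(\nu)$ with $\nu=\sum_j\alpha_j\delta_{m_j}$. Expanding (1) at infinity shows that the first $n$ moments of $X$ depend only on the moments of $\nu$ of orders $0,\dots,n$.

If the $m_j$ are bounded random variables, independent of each other and of $w$, then

$$
S(z):=\mathbb E(z-X)^{-\alpha}=\prod_jS_j(z),\qquad S_j(z):=\mathbb E(z-m_j)^{-\alpha_j}. \tag{2}
$$

Such factorizations are known for randomly weighted averages (Van Assche, 1987; Soltani and Roozegar, 2012). Our task is the inverse one: to recover $K$, the $\alpha_j$ and all the factors from the law of $X$.

### 2.2 The model

Let $\mathbb Y$ be a Polish space and let $\mathcal B$ be the set of measurable functions $\mathbb Y\to[-1,1]$. Write $Pf=\int f\,\mathrm dP$ and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$.

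A parameter is $\theta=(K,(\alpha_j,Q_j)_{j\le K})$, where each $Q_j$ is a law on the probability measures on $\mathbb Y$. Independently for each group $\ell=1,\dots,g$, draw independent variables

$$
w_\ell\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K),\qquad P_{\ell j}\sim Q_j\quad(j\le K).
$$

Then, independently for $i=1,\dots,n$, draw

$$
Z_{\ell i}\sim w_\ell,\qquad Y_{\ell i}\sim P_{\ell Z_{\ell i}}. \tag{3}
$$

Only the $Y_{\ell i}$ are observed. We drop the index $\ell$ for a generic group. Its random distribution is $p=\sum_jw_jP_j$, and $M_\theta$ denotes the law of $(Y_1,\dots,Y_n)$. We call $\bar P_j=\mathbb EP_j$ the *template* of cluster $j$.

Fix $0<\underline\alpha\le1/2$ and $A\ge2$. We assume throughout that $\underline\alpha\le\alpha_j\le A$, with the convention $\alpha_1=1$ when $K=1$.

Degenerate laws $Q_j$ give LDA with nonparametric topics. The HSNCP mixture with gamma children of mass parameter $a$, given a mother process with finitely many atoms $(\gamma_j,\tau_j)$, is also of the form (3). There $\alpha_j=a\gamma_j$, and $P_j$ is a mixture with mixing measure $\mathrm{DP}(a\gamma_jk(\cdot,\tau_j))$. The law of a group then depends only on $\sum_j\gamma_jk(\cdot,\tau_j)$. When these kernels overlap, only the assumed form of $k$ distinguishes the clusters, so a nonparametric theory needs some other restriction.

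### 2.3 Separation of clusters

For $f\in\mathcal B$, the *range* of cluster $j$ is the smallest closed interval that contains $P_jf$ almost surely. Its *dilated range* is obtained by dilating about the midpoint by the factor

$$
\kappa=1/\sin(\pi/A).
$$

For $A=2$ there is no dilation.

**Definition 2.1.** Fix a margin $\eta\in(0,1]$. A function $f\in\mathcal B$ *resolves* a pair $(\theta,\tilde\theta)$ if there are compact intervals, called windows, at mutual distance at least $\eta$, such that:

- every dilated range of either parameter lies in a window;
- no window contains the dilated ranges of two clusters of the same parameter.

A parameter set $\Theta$ is *resolved* by $\mathcal G\subset\mathcal B$ if every pair in $\Theta$ is resolved by some $f\in\mathcal G$.

This forces $K\le1+2/\eta$. The simplest example fixes one statistic $f$ and a list of windows, and takes all parameters whose dilated ranges occupy distinct windows. The next example needs no knowledge of a separating statistic or of the positions of the clusters.

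**Proposition 2.2.** Let $\mathcal F\subset\mathcal B$, $\bar K\ge2$, $D=\bar K(\bar K-1)$ and $\Delta>4\kappa D\omega$. Let $\Theta$ consist of all parameters with $K\le\bar K$ and

$$
\|P_j-\bar P_j\|_{\mathcal F}\le\omega\ \text{ a.s.},\qquad \|\bar P_j-\bar P_k\|_{\mathcal F}>\Delta\quad(j\ne k).
$$

Then $\Theta$ is resolved by $\mathcal G=\{\sum_{i\le D}a_if_i: f_i\in\mathcal F,\ \sum_i|a_i|\le1\}$, with margin $1\wedge\{\Delta/(2D)-2\kappa\omega\}$.

The norm may be the total variation, Kolmogorov or bounded Lipschitz norm. For two clusters with $\alpha_j\le2$, the condition is $\Delta>8\omega$. Within that radius the deformations are arbitrary.

## 3 Theoretical properties of the model

For nonempty $\mathcal H\subset\mathcal B$ and $r\ge1$, set $d_r^{\mathcal H}(\theta,\tilde\theta)=1$ if $K\ne\tilde K$. Otherwise set

$$
d_r^{\mathcal H}(\theta,\tilde\theta)=1\wedge\min_\sigma\max_j\Big\{|\alpha_j-\tilde\alpha_{\sigma(j)}|+\max_{k\le r}\sup_{h\in\mathcal H}\big|\mathbb E(P_jh)^k-\mathbb E(\tilde P_{\sigma(j)}h)^k\big|\Big\},
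$$

where $\sigma$ runs over permutations. For $r=1$ this compares the Dirichlet parameters and the templates. Larger $r$ also compares the variation of each cluster between groups.

### 3.1 Identifiability

**Theorem 3.1.** Suppose that some $f\in\mathcal B$ resolves $(\theta,\tilde\theta)$. Then, for all $n,r\ge1$,

$$
d_r^{\mathcal B}(\theta,\tilde\theta)\le C_r\big(\|M_\theta-M_{\tilde\theta}\|_{\mathrm{TV}}+e^{-cn}\big),
$$

where $c>0$ depends only on $\eta$, and $C_r$ only on $r,\eta,\underline\alpha,A$. In particular, if $p$ has the same law under both parameters, then $K=\tilde K$ and, after relabelling, $\alpha_j=\tilde\alpha_j$ and $Q_j=\tilde Q_j$ for all $j$.

The proof applies (2) to $X=pf$. The logarithmic derivative of $S$ is a sum with one term per cluster, and each term is singular only near its own window. Contour integrals therefore separate the terms, as in the classical separation of singularities (Aronszajn, 1935). Two difficulties remain. The order $\alpha$ of the transform is unknown, and the contours cross the support of $X$, where $S$ is not a continuous functional of the law of $X$.

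The separation condition is sharp in two respects.

**Proposition 3.2.** Let $\mathbb Y=\{-1,1\}$ and $f(y)=y$.

(i) Identifiability fails if windows may share an endpoint, even for $A=2$.

(ii) For all large $A$, identifiability fails if $\kappa$ is replaced by $\kappa/3$, even with margin $1/4$.

Part (i) uses clusters of the HSNCP type. Part (ii) shows that disjoint ranges do not suffice when the weights vary little between groups.

### 3.2 Minimax rates

A class $\mathcal H\subset\mathcal B$ is of *VC type* if it is pointwise measurable and its $L^2(Q)$ covering numbers are bounded by a polynomial in the inverse radius, uniformly over probability measures $Q$. Indicators of orthants in $\mathbb R^d$, which give the Kolmogorov norm, are an example. In Proposition 2.2, $\mathcal G$ is of VC type whenever $\mathcal F$ is. Constants may now also depend on the covering bounds, and expectations are outer expectations where necessary.

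Given probability measures $R_-$ and $R_+$, put $R_x=\frac{1-x}2R_-+\frac{1+x}2R_+$. We call $\Theta$ *rich* if there are $\omega_0\in(0,1/2]$ and $R_\pm$ with $\|R_+-R_-\|_{\mathcal H}>0$ such that $\Theta$ contains every parameter with

$$
K=2,\quad \alpha_j\in[1/2,2],\quad P_j=R_{m_j},\quad m_1\in[-1,-1+\omega_0],\quad m_2\in[1-\omega_0,1].
$$

The class in Proposition 2.2 is rich for $\mathcal H=\mathcal F$ if $\omega>0$ and some two distributions are more than $\Delta$ apart.

**Theorem 3.3.** Let $\Theta$ be resolved by $\mathcal G$, and let $\mathcal G$ and $\mathcal H$ be of VC type.

(i) There is an estimator $\hat\theta\in\Theta$ such that, for every $r$,

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\,d_r^{\mathcal H}(\hat\theta,\theta)\le C_r(g^{-1/2}+e^{-cn}).
$$

Moreover, $\mathbb P_\theta(\hat K\ne K)\le Ce^{-c'g}$ whenever $n$ is at least a constant $n_0$.

(ii) Suppose instead that the groups are i.i.d., each sampled from an arbitrary random distribution $p^\circ$. Then the same estimator satisfies, for every $\theta\in\Theta$,

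$$
\mathbb E\,d_r^{\mathcal H}(\hat\theta,\theta)\le C_r\big(g^{-1/2}+e^{-cn}+\inf\mathbb E\|p^\circ-p\|_{\mathcal G\cup\mathcal H}\big).
$$

The infimum is over couplings of $p^\circ$ with the random distribution $p$ of $\theta$.

(iii) If $\Theta$ is rich, there are $c_1,C_1>0$, independent of $g$ and $n$, such that every estimator satisfies

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\,d_1^{\mathcal H}(\hat\theta,\theta)\ge c_1(g^{-1/2}+e^{-C_1n}).
$$

For LDA, groups of bounded size identify the topics (Anandkumar et al., 2012; Do et al., 2025). Here they still reveal the number of clusters, but they no longer identify the templates. A group size of order $\log g$ is necessary and sufficient for the rate $g^{-1/2}$.

Part (ii) covers weights that are nearly Dirichlet, deformations that occasionally leave their windows, and further clusters of small total weight. Each costs only a constant multiple of its size.

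### 3.3 Allocation of observations

Overlapping clusters cannot be labelled without error. The natural benchmark is an oracle that knows $\theta$ and sees infinitely many observations from the group. Its risk is

$$
\mathcal R^*(\theta)=1-\mathbb E\max_j\mathbb P_\theta(Z_1=j\mid Y_1,Y_2,\dots).
$$

For estimated labels, let

$$
\mathrm{err}=\min_\sigma\frac1{gn}\sum_{\ell,i}\mathbf 1\{\sigma(\hat Z_{\ell i})\ne Z_{\ell i}\}.
$$

One permutation serves all the groups, so this loss penalizes wrong matches across groups.

**Theorem 3.4.** Let $\Theta$ be resolved by a class of VC type. There are labels $\hat Z_{\ell i}$, depending only on the data and on $\Theta$, such that

$$
\limsup_{g,n\to\infty}\mathbb E_\theta\,\mathrm{err}\le\mathcal R^*(\theta)\qquad\text{for every }\theta\in\Theta.
$$

No relation between $g$ and $n$ is required.

## 4 Posterior inference

Let $\Pi$ be a prior on $\Theta$. Assume that $M_{\theta_0}$ and the laws $M_\theta$ charged by $\Pi$ have jointly measurable densities with respect to a common measure.

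**Theorem 4.1.** Let $\Theta,\mathcal G,\mathcal H$ be as in Theorem 3.3 and let $\theta_0\in\Theta$. Suppose that $\varepsilon\ge g^{-1/2}$ and

$$
\Pi\{\theta:\mathrm{KL}(M_{\theta_0}\|M_\theta)\le\varepsilon^2\}\ge e^{-g\varepsilon^2}. \tag{4}
$$

Then

$$
\mathbb E_{\theta_0}\int d_r^{\mathcal H}(\theta,\theta_0)\,\Pi(\mathrm d\theta\mid Y)\le C_r(\varepsilon+e^{-cn}).
$$

If $n\ge n_0$, then also $\mathbb E_{\theta_0}\Pi(K\ne K_0\mid Y)\le C\varepsilon$.

**Example (Gaussian mixtures).** Let $\mathcal S$ be the set of Gaussian location mixtures with mixing measure on $[-B,B]$ and standard deviation in $[1/B,B]$. Suppose that all clusters lie in $\mathcal S$, under both $\theta_0$ and $\Pi$, and that $\theta_0$ is in the weak support of $\Pi$. For any couplings of the clusters, the chain rule gives

$$
\mathrm{KL}(M_{\theta_0}\|M_\theta)\le\mathrm{KL}\big(\mathrm{Dir}((\alpha_{0j})_j)\,\|\,\mathrm{Dir}((\alpha_j)_j)\big)+n\sum_j\mathbb E\,\mathrm{KL}(P_{0j}\|P_j).
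$$

By dominated convergence, KL is bounded and continuous on the compact set $\mathcal S^2$. Under Skorokhod couplings, the right side therefore vanishes as $\theta\to\theta_0$. Hence (4) holds with $\varepsilon\to0$ as $g\to\infty$, both for fixed $n$ and for $n\to\infty$ slowly enough. The posterior is consistent for $K$ at every fixed $n\ge n_0$. In the second regime it is consistent in every $d_r^{\mathcal H}$.

For fixed $n$, the densities of the $M_\theta$ are equicontinuous with a common integrable envelope, so they are totally bounded in $L^1$. The theorem of Schwartz (1965) then gives total variation consistency for $M_{\theta_0}$. One posterior thus recovers both the density of a group and the number of clusters, although no atoms need be shared.

## 5 Discussion

Under the assumptions above, clusters that are only close across groups are well-defined statistical objects. They are identified by how the groups vary, and no kernel has to be specified correctly.

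Some assumption on the weights is unavoidable. If their law is unrestricted, any model on the segment $\{R_x\}$ can be rewritten with the two exactly shared clusters $R_-$ and $R_+$. We do not know whether Theorem 3.1 extends to normalized generalized gamma weights, or to deformations that are dependent across clusters. These cases, like the HSNCP with Gaussian kernels and infinitely many mother atoms, are covered only approximately, through Theorem 3.3(ii).

The exponents $c$ and $C_1$ do not match, and $C_r$ comes from a compactness argument. The estimator is defined by minimum distance, and we make no claim about its computational cost.

## References

Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS* 25.

Aragam, B., Dan, C., Xing, E. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* 48.

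Aronszajn, N. (1935). Sur les décompositions des fonctions analytiques uniformes et sur leurs applications. *Acta Math.* 65.

Ball, K. (1991). The plank problem for symmetric bodies. *Invent. Math.* 104.

Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.

Carminati, A., Beraha, M., Camerlenghi, F. and Guglielmi, A. (2025). Hierarchical shot-noise Cox process mixtures for clustering across groups. arXiv:2510.14681.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. *ICML*.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

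Kim, S. and Smyth, P. (2006). Hierarchical Dirichlet processes with random effects. *NeurIPS* 19.

Lijoi, A. and Regazzini, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* 32.

Nguyen, V. and Ho, N. (2026). The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* 22.

Ritchie, A., Vandermeulen, R. and Scott, C. (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS* 33.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Soltani, A. R. and Roozegar, R. (2012). On distribution of randomly ordered uniform incremental weighted averages: divided difference approach. *Statist. Probab. Lett.* 82.

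Soriano, J. and Ma, L. (2019). Mixture modeling on related samples by ψ-stick breaking and kernel perturbation. *Bayesian Anal.* 14.

Teh, Y. W., Jordan, M., Beal, M. and Blei, D. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* 101.

Van Assche, W. (1987). A random variable uniformly distributed between two independent random variables. *Sankhyā A* 49.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.* 50.

# Supplementary material

## A Proofs

### A.1 Proof of Proposition 2.2

We use the plank theorem of Ball (1991): given at most $D$ linear functionals of norm one on a finite-dimensional normed space, there is a point of the closed unit ball at which each has modulus at least $1/D$.

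Two parameters together have at most $D$ differences $\nu_i$ between templates of the same parameter. Choose $f_i\in\mathcal F$ with $|\nu_if_i|>\Delta$. The functionals $a\mapsto\sum_ka_k\nu_if_k$ have norm greater than $\Delta$ on $\ell^1$. Hence some $f\in\mathcal G$ satisfies $|\nu_if|\ge s:=\Delta/D$ for all $i$.

Consider the integrals of $f$ under all templates of both parameters. Link two of these points when they are less than $s/2$ apart. Points of the same parameter are at least $s$ apart, so each linked class has at most one point from each parameter. The convex hulls of distinct classes are at least $s/2$ apart. Each dilated range lies within $\kappa\omega$ of its point, so the hulls enlarged by $\kappa\omega$ are the required windows. ∎

### A.2 Proof of Theorem 3.1

We first prove two lemmas on real random variables $X$ and $\tilde X$, with characteristic functions $\varphi$ and $\tilde\varphi$. For $\beta>0$ and $\operatorname{Im}z>0$, the gamma integral gives

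$$
G_\beta(z):=\mathbb E(z-X)^{-\beta}=\frac{e^{-\mathrm i\pi\beta/2}}{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{\mathrm itz}\varphi(-t)\,\mathrm dt. \tag{5}
$$

The first lemma shows that one gap between clusters determines the total concentration.

**Lemma A.1.** Fix $u\in(0,1)$ and $\bar K$. Let $X=\sum_{j\le K}w_jm_j$, where $K\le\bar K$ and $w$ is Dirichlet with parameters in $[\underline\alpha,A]$. The vector $m$ is independent of $w$, but its coordinates may be dependent. Suppose that, for some $1\le k<K$,

$$
m_j\in[-3,-2u]\quad(j\le k),\qquad m_j\in[2u,3]\quad(j>k).
$$

Let $\tilde X$ satisfy the same assumptions, with its own $\tilde K$ and $\tilde k$. If $|\varphi(t)-\tilde\varphi(t)|\le\varepsilon(1+|t|)$ for all real $t$, then $|\alpha-\tilde\alpha|\le C\varepsilon$, where $C$ depends only on $u,\bar K,\underline\alpha,A$.

*Proof.* On the strip $|\operatorname{Re}z|<2u$, define

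$$
U(z)=\mathbb E\prod_{j\le k}(z-m_j)^{-\alpha_j}\prod_{j>k}(m_j-z)^{-\alpha_j},
$$

and define $\tilde U$ likewise. The function $U$ is holomorphic and is real on the real axis. It is bounded by $C(1+|\operatorname{Im}z|)^{-\alpha}$ for $|\operatorname{Re}z|\le u$. By (1), $U=e^{\mathrm i\pi\gamma}G_\alpha$ in the upper half of the strip, where $\gamma=\sum_{j>k}\alpha_j$.

For $0\le d<\alpha$, let

$$
N(z)=\frac12\int_{\mathbb R}(\mathrm it-z)^{d-1}U(\mathrm it)\,\mathrm dt.
$$

This is holomorphic for $\operatorname{Re}z<0$. We establish three facts.

*(a) If $d\le1$, then $N$ is bounded on $\operatorname{Re}z\le-u/2$ and positive on the negative real axis.*

With $y=\operatorname{Im}z$, the integrand is at most a constant times $(1+\min\{|t|,|t-y|\})^{d-1-\alpha}$. This proves boundedness.

Now let $z<0$ and condition on $m$. The integrand is then a positive multiple of the characteristic function of $V_+-V_-$, where $V_\pm$ are independent, nonempty sums of independent gamma variables. This characteristic function is integrable, so its integral is $2\pi$ times the continuous density of $V_+-V_-$ at zero. That value is positive, because both $V_\pm$ have positive continuous densities on $(0,\infty)$.

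*(b) No derivative $\tilde U^{(q)}$, $q\ge0$, agrees on $(-u,0)$ with a function that is holomorphic on $\operatorname{Re}z<0$ and bounded on $\operatorname{Re}z\le-u/2$. In particular, $\tilde U^{(q)}\not\equiv0$.*

Write each factor in $\tilde U$ as a gamma integral. This gives $\tilde U(z)=\int_{\mathbb R}e^{-zs}\mu(\mathrm ds)$ on the strip, for a positive measure $\mu$. Since $\tilde k\ge1$, we have $\mu(0,\infty)>0$. By Fubini's theorem and residues,

$$
\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-u/2}\tilde U^{(q)}(z)\frac{\mathrm dz}{z^2}=(-1)^q\int_0^\infty s^{q+1}\mu(\mathrm ds)\ne0.
$$

If a bounded extension existed, closing the contour to the left would give zero.

*(c) Let $q\ge0$ be an integer, $\beta=\tilde\alpha+q$ and $d=\alpha-\beta>0$. There is a real $\lambda$ such that, for every $\chi\in C_c^\infty(-u,0)$,*

$$
\Big|\int\chi\,(N-\lambda\tilde U^{(q)})\Big|\le C_\chi\,\varepsilon/d. \tag{6}
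$$

Euler's beta integral gives, in the upper half of the strip,

$$
B(\beta,d)\,e^{\mathrm i\pi\gamma}G_\beta(z)=\int_0^{\mathrm i\infty}s^{d-1}U(z+s)\,\mathrm ds.
$$

The right side extends continuously to $x\in(-u,0)$. Since $U(\bar z)=\overline{U(z)}$, its imaginary part there is

$$
\frac1{2\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}s^{d-1}U(x+s)\,\mathrm ds=N(x).
$$

The last equality follows by moving the contour to $\operatorname{Re}s=-x$.

On the other hand, $\tilde G_\beta$ is a constant multiple of $\tilde U^{(q)}$, which is real on the axis. So the boundary value of $B(\beta,d)e^{\mathrm i\pi\gamma}\tilde G_\beta$ has imaginary part $\lambda\tilde U^{(q)}$ for a real constant $\lambda$.

By (5) and the rapid decay of the Fourier transform of $\chi$,

$$
\Big|\int\chi(x)(G_\beta-\tilde G_\beta)(x+\mathrm iy)\,\mathrm dx\Big|\le C_\chi\varepsilon\qquad(y>0).
$$

Take $\chi$ real, let $y\downarrow0$, and use $B(\beta,d)\le C/d$. This gives (6).

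*Conclusion.* Suppose the lemma is false. Then there is a sequence of pairs with $\alpha>\tilde\alpha$ and $\varepsilon/(\alpha-\tilde\alpha)\to0$. Pass to a subsequence along which $K,k,\tilde K,\tilde k$ are constant, the Dirichlet parameters converge, and the laws of $m$ and $\tilde m$ converge weakly. The limits satisfy the structural assumptions of the lemma.

Let $d^*=\lim(\alpha-\tilde\alpha)$ and $q=\max\{0,\lceil d^*\rceil-1\}$. Then $d=\alpha-\tilde\alpha-q$ is eventually positive, has a limit in $[0,1]$, and satisfies $\varepsilon/d\to0$. By dominated convergence, $N$ and $\tilde U^{(q)}$ converge locally uniformly on $(-u,0)$ to the corresponding functions of the limit pair.

By (b), the limit of $\tilde U^{(q)}$ is not identically zero, so (6) shows that $\lambda$ stays bounded. In the limit, therefore, $N=\lambda\tilde U^{(q)}$ on $(-u,0)$. By (a), $\lambda\ne0$ and $N/\lambda$ is an extension of the kind excluded by (b). ∎

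The second lemma is the one-dimensional form of the theorem.

**Lemma A.2.** Let $X$ and $\tilde X$ be as in (2), with $m_j,\tilde m_j\in[-1,1]$ and Dirichlet parameters as in Section 2.2. Suppose that their dilated ranges lie in windows as in Definition 2.1, and number the clusters from left to right. Suppose also that

$$
e^{-2t^2/n}|\varphi(t)-\tilde\varphi(t)|\le\varepsilon(1+|t|)\qquad(t\in\mathbb R).
$$

Put $u=\eta/20$ and $\rho=\varepsilon+8e^{-nu^2/8}$. If $\rho\le\rho_0$, then $K=\tilde K$ and, for all $j$ and $r$,

$$
|\alpha_j-\tilde\alpha_j|+|\mathbb Em_j^r-\mathbb E\tilde m_j^r|\le C_r\rho.
$$

Here $\rho_0>0$ depends only on $\eta,\underline\alpha,A$, and $C_r$ also on $r$.

*Proof.* Constants depend only on $\eta,\underline\alpha,A$, and we decrease $\rho_0$ as needed. Discard empty windows, intersect the others with $[-\kappa,\kappa]$, and call them $W_1<\dots<W_L$. Then $L\le1+2/\eta$. Let $b_0=-\kappa-1$ and $b_L=\kappa+1$, and let $b_1,\dots,b_{L-1}$ be the midpoints of the gaps. Each $b_l$ is at least $10u$ from every window.

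Let $\xi$ be an independent $\mathcal N(0,4/n)$ variable conditioned on $|\xi|\le u$. Its characteristic function is within $4e^{-nu^2/8}$ of $e^{-2t^2/n}$. Hence

$$
|\mathbb Ee^{\mathrm it(X+\xi)}-\mathbb Ee^{\mathrm it(\tilde X+\xi)}|\le\rho(1+|t|). \tag{7}
$$

*Step 1: the total concentration.* Suppose that only the first model has a cluster in $W_1$, and put $x_1=\max W_1$. Then $\tilde X+\xi-x_1\ge19u$ always. In contrast, $X+\xi-x_1\in[-3,2u]$ on the event $w_1\ge1-u/2$, which has probability at least $c$.

Take a fixed nonnegative function in $C_c^\infty$ that equals one on $[-3,2u]$ and vanishes on $[19u,\infty)$. Fourier inversion and (7), applied to this function, give $c\le C\rho$, which is impossible for small $\rho_0$. By symmetry, both models have clusters in $W_1$ and in $W_L$.

If $L=1$, then $\alpha=\tilde\alpha=1$. Otherwise, apply Lemma A.1 to

$$
X+\xi-b_1=\sum_jw_j(m_j+\xi-b_1)
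$$

and its counterpart. In both cases $|\alpha-\tilde\alpha|\le C\rho$.

Let $S_\xi(z)=\mathbb ES(z-\xi)=\mathbb E(z-X-\xi)^{-\alpha}$, and define $\tilde S_\xi$ with exponent $\tilde\alpha$. We compare them by (5) and (7) at equal exponents, and by differentiating in the exponent. Together with Cauchy's estimate, this gives an integer $J=J(\eta,A)$ such that

$$
|S_\xi-\tilde S_\xi|+|S_\xi'-\tilde S_\xi'|\le C\rho\,(\operatorname{Im}z)^{-J} \tag{8}
$$

on any fixed bounded subset of the upper half-plane.

*Step 2: a region without zeros.* Let the range $I_j$ have half-length $\omega\le1$. Suppose that $\operatorname{Re}z$ is at distance $s>0$ from the dilated range. The circle through $z$ and the endpoints of $I_j$ has radius at least $\kappa\omega+s$. So $I_j$ subtends at $z$ an acute angle of at most

$$
\arcsin\frac{\omega}{\kappa\omega+s}\le\arcsin\frac1{\kappa+s}<\frac\pi A.
$$

If instead $|\operatorname{Im}z|\ge2A$, the angle is at most $1/A$. In either case the values $(z-m)^{-\alpha_j}$, $m\in I_j$, lie in a sector of opening less than $\pi$, so their average does not vanish.

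The function $\Lambda_j=-S_j'/S_j$ does not depend on the branch of the power. It is meromorphic on $\mathbb C\setminus I_j$ and satisfies $\Lambda_j(\bar z)=\overline{\Lambda_j(z)}$. We have just shown that all its singularities have real part in the window of cluster $j$ and satisfy $|\operatorname{Im}z|<2A$.

Let $\Gamma_l$ be the boundary of the rectangle $[b_{l-1},b_l]\times[-2A-1,2A+1]$. Write $\Lambda_j(z)=\sum_{r\ge0}\tau_{jr}z^{-r-1}$ near infinity, so that $\tau_{j0}=\alpha_j$. By (2), $\Lambda:=-S'/S=\sum_j\Lambda_j$. Cauchy's theorem gives

$$
\frac1{2\pi\mathrm i}\oint_{\Gamma_l}z^r\Lambda(z)\,\mathrm dz=
\begin{cases}\tau_{jr}&\text{if }I_j\subset W_l,\\ 0&\text{if }W_l\text{ contains no }I_j.\end{cases} \tag{9}
$$

Let $\Omega_s$ be the closed $s$-neighbourhood of $\bigcup_l\Gamma_l\cap\{\operatorname{Im}z\ge0\}$. Taking arguments in $(-\pi/2,3\pi/2)$ continues $S$ holomorphically to a neighbourhood of $\Omega_{9u}$. On this set the sector openings are at most $\pi-c$, so $c\le|S|\le C$ and $|S'|\le C$.

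It follows that $|S_\xi-S|\le C\mathbb E|\xi|\le Cn^{-1/2}$ on $\Omega_{8u}$. Small $\rho$ forces $n$ to be large. Hence $S_\xi$ obeys bounds of the same form on $\Omega_{8u}$. All of this also holds for the second model.

*Step 3: crossing the real axis.* Put $F=S_\xi'/S_\xi-\tilde S_\xi'/\tilde S_\xi$. By (8) and Step 2, $|F(z)|\le C\rho(\operatorname{Im}z)^{-J}$ on the part of $\Omega_{8u}$ above the axis.

On the real interval $|x-b_l|\le8u$, each of $S_\xi$ and $\tilde S_\xi$ has constant argument. So $F$ is real there. By reflection, $|F(z)|\le C\rho|\operatorname{Im}z|^{-J}$ throughout the disc $|z-b_l|\le8u$.

On the boundary of this disc, $|(z-b_l)^2-64u^2|=16u|\operatorname{Im}z|$. We use the classical device of applying the maximum principle to

$$
F(z)\{(z-b_l)^2-64u^2\}^J.
$$

It gives $|F|\le C\rho$ on $|z-b_l|\le4u$. The points of $\Omega_{2u}$ outside these smaller discs have imaginary part at least $2u$. Therefore $|F|\le C\rho$ on all of $\Omega_{2u}$.

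At an upper corner of $\Gamma_1$, (8) gives $|S_\xi/\tilde S_\xi-1|\le C\rho$. Integrating $F$ from that corner, along paths of bounded length, yields

$$
|S_\xi-\tilde S_\xi|\le C\rho\qquad\text{on }\Omega_{2u}. \tag{10}
$$

*Step 4: removing the smoothing.* Let $\xi'$ be an independent copy of $\xi$. The law of $\xi+\mathrm i\xi'$, restricted to the disc of radius $u$, is rotation invariant and has mass at least $1-e^{-nu^2/8}$. The mean value property and the symmetry of $\xi$ give, for $z\in\Omega_u$,

$$
|S(z)-\mathbb ES_\xi(z+\mathrm i\xi')|=|S(z)-\mathbb ES(z+\xi+\mathrm i\xi')|\le Ce^{-nu^2/8}.
$$

The same holds for $\tilde S$. By (10), $|S-\tilde S|\le C\rho$ on $\Omega_u$. Cauchy's estimate, Step 2 and conjugation symmetry then give $|\Lambda-\tilde\Lambda|\le C\rho$ on every $\Gamma_l$.

*Step 5: the parameters.* Take $r=0$ in (9). Every Dirichlet parameter is at least $\underline\alpha$, so for small $\rho_0$ the two models occupy the same windows. For general $r$, (9) gives $|\tau_{jr}|\le C_r$ and $|\tau_{jr}-\tilde\tau_{jr}|\le C_r\rho$. Finally, expanding $z^{\alpha_j}S_j(z)$ at infinity gives

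$$
\sum_{r\ge0}\frac{(\alpha_j)_r}{r!}\,\mathbb Em_j^r\,z^{-r}=\exp\sum_{r\ge1}\frac{\tau_{jr}}rz^{-r},
$$

where $(\cdot)_r$ is the rising factorial. Thus $\mathbb Em_j^r$ is a fixed polynomial in $\tau_{j1},\dots,\tau_{jr}$, divided by $(\alpha_j)_r$. The claim follows. ∎

We now prove Theorem 3.1. The link between a finite group and the characteristic function of $pf$ is a Poissonized statistic. Let $\pi_k$ be the Poisson$(n/2)$ probabilities. For $t\in\mathbb R$ and $f\in\mathcal B$, define

$$
T_{t,f}(y_1,\dots,y_n)=e^{-2t^2/n}\sum_{k=0}^n\pi_k\prod_{i\le k}\Big(1+\frac{2\mathrm itf(y_i)}n\Big).
$$

Each factor has modulus at most $v=(1+4t^2/n^2)^{1/2}$, and $v^n\le e^{2t^2/n}$. Hence $|T_{t,f}|\le1$.

For any distribution $p$, we have $\sum_{k\ge0}\pi_k(1+2\mathrm it\,pf/n)^k=e^{\mathrm it\,pf}$. Also $\sum_{k>n}\pi_kv^k\le2^{-n}e^{nv-n/2}$ and $2t^2/n=n(v^2-1)/2$. Therefore

$$
\big|p^{\otimes n}T_{t,f}-e^{-2t^2/n}e^{\mathrm it\,pf}\big|\le2^{-n}e^{n(v-v^2/2)}\le e^{-n/6}. \tag{11}
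$$

Given classes $\mathcal G$ and $\mathcal H$, let $\mathcal F^*=\{(1-s)f+sh:f\in\mathcal G,\ h\in\mathcal H,\ s\in[0,1]\}$. For a signed measure $\mu$ on $\mathbb Y^n$, set

$$
\|\mu\|_*=\sup_{t\in\mathbb R,\,f\in\mathcal F^*}\frac{|\mu T_{t,f}|}{1+|t|}.
$$

We claim that, if some $f\in\mathcal G$ resolves $(\theta,\tilde\theta)$, then

$$
d_r^{\mathcal H}(\theta,\tilde\theta)\le C_r\big(\|M_\theta-M_{\tilde\theta}\|_*+e^{-cn}\big). \tag{12}
$$

Fix $h\in\mathcal H$ and put $f_s=(1-s)f+sh$. Replacing $f$ by $f_s$ moves the endpoints of the dilated ranges by at most $2\kappa s$. So for $s\le s_0:=\eta/(8\kappa)$, the function $f_s$ resolves the pair with margin $\eta/2$. The left-to-right order of the clusters does not depend on $s$ or $h$.

By (11), Lemma A.2 applies to $pf_s$ and $\tilde pf_s$, with margin $\eta/2$ and $\varepsilon=\|M_\theta-M_{\tilde\theta}\|_*+2e^{-n/6}$. If $\rho>\rho_0$, then (12) is trivial because $d_r^{\mathcal H}\le1$.

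Otherwise $K=\tilde K$ and $|\alpha_j-\tilde\alpha_j|\le C\rho$. For $k\le r$, the function

$$
s\mapsto\mathbb E(P_jf_s)^k-\mathbb E(\tilde P_jf_s)^k
$$

is a polynomial of degree at most $r$, bounded by $C_r\rho$ on $[0,s_0]$. By equivalence of norms on such polynomials, its value at $s=1$ is at most $C_r'\rho$ in modulus. This proves (12).

Since $|T_{t,f}|\le1$, taking $\mathcal G=\mathcal H=\mathcal B$ gives the inequality of the theorem. If $p$ has the same law under both parameters, let $n\to\infty$, keeping the matching determined by $f$. Then the Dirichlet parameters agree, and $P_jh$ and $\tilde P_jh$ have the same moments for every $h\in\mathcal B$. Hence they have the same law, and $Q_j=\tilde Q_j$ by the Cramér–Wold device. ∎

### A.3 Proof of Proposition 3.2

A distribution on $\{-1,1\}$ is determined by its mean. It therefore suffices to find different models with the same law of $X=w_1m_1+w_2m_2$.

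(i) For $s\in(0,1)$, let $\nu_1=\delta_{-1}+s\delta_0$ and $\nu_2=(1-s)\delta_0+\delta_1$. Let $\alpha_j$ be the mass of $\nu_j$, and let $m_j$ be the mean of $\mathrm{DP}(\nu_j)$. The ranges are $[-1,0]$ and $[0,1]$. By the gamma representation of the Dirichlet distribution, $X$ is the mean of $\mathrm{DP}(\nu_1+\nu_2)$. Its law does not depend on $s$, although $\alpha_1=1+s$.

(ii) We move a pair of zeros from one factor of (2) to the other. Let $a=A-2$ be large, and put $\omega=5\pi/(2a)$, $x_1=-1+\omega$ and $x_2=1-\omega$. Let $b_j$ be the density proportional to $\cos^4\{a(m-x_j)/5\}$ on $|m-x_j|\le\omega$. Define

$$
b_j^*=b_j-\frac{(2mb_j)'}a+\frac{\{(1+m^2)b_j\}''}{a(a+1)}.
$$

Write $1+z^2=(z-m)^2+2m(z-m)+1+m^2$ and integrate by parts. This gives

$$
\int\frac{b_j^*(m)}{(z-m)^a}\,\mathrm dm=(1+z^2)\int\frac{b_j(m)}{(z-m)^{a+2}}\,\mathrm dm. \tag{13}
$$

Clearly $\int b_j^*=1$. With $v=b_j'/b_j$, we have $b_j''/b_j=3v^2/4-4a^2/25$. Minimizing over $v$ and using $|m|\le1$,

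$$
\begin{aligned}
a(a+1)\frac{b_j^*}{b_j}&=a(a-1)-2(a-1)mv+(1+m^2)\Big(\frac{3v^2}4-\frac{4a^2}{25}\Big)\\
&\ge a(a-1)-\frac23(a-1)^2-\frac{8a^2}{25}>0.
\end{aligned}
$$

So $b_j^*$ is a probability density with the same support as $b_j$.

Take one model with parameters $(a,a+2)$ and densities $(b_1^*,b_2)$, and another with parameters $(a+2,a)$ and densities $(b_1,b_2^*)$. By (2) and (13), they have the same transform of order $2a+2$. Hence they have the same moments and the same law of $X$.

As $A\to\infty$, $\kappa\omega/3\to5/6$. The gap between the ranges dilated by $\kappa/3$ therefore tends to $1/3$. ∎

### A.4 Proof of Theorem 3.3

*Parts (i) and (ii).* Let $Q$ be a probability measure on $\mathbb Y^n$ with average marginal $\bar Q$. Telescoping the products gives

$$
\|T_{t,f}-T_{t,h}\|_{L^2(Q)}\le2|t|\,\|f-h\|_{L^2(\bar Q)},\qquad|\partial_tT_{t,f}|\le2+4|t|/n.
$$

Also $|T_{t,f}|/(1+|t|)\le s$ for $|t|\ge1/s$. So the functions $T_{t,f}/(1+|t|)$, $f\in\mathcal F^*$, have polynomial covering numbers, uniformly in $n$ and $Q$.

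Let $\mathbb M_g$ be the empirical law of $g$ i.i.d. groups with law $M$. The uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb E\|\mathbb M_g-M\|_*\le C_0g^{-1/2}$. By the bounded differences inequality,

$$
\mathbb P\big(\|\mathbb M_g-M\|_*>C_0g^{-1/2}+x\big)\le e^{-gx^2/2}. \tag{14}
$$

Let $\hat\theta$ minimize $\|\mathbb M_g-M_\theta\|_*$ over $\Theta$, up to $g^{-1/2}$. For every $\theta\in\Theta$,

$$
\|M_{\hat\theta}-M_\theta\|_*\le2\|\mathbb M_g-M\|_*+2\|M-M_\theta\|_*+g^{-1/2}.
$$

By (11) and $|e^{\mathrm itx}-e^{\mathrm ity}|\le|t||x-y|$, every coupling satisfies

$$
\|M-M_\theta\|_*\le\mathbb E\|p^\circ-p\|_{\mathcal G\cup\mathcal H}+2e^{-n/6}.
$$

Now (12) gives both risk bounds. It also shows that there are constants $n_0$ and $c_0>0$ such that

$$
\|M_\theta-M_{\tilde\theta}\|_*\ge c_0\qquad\text{if }n\ge n_0\text{ and }K\ne\tilde K. \tag{15}
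$$

Together with (14), this proves the bound for $\hat K$.

*Part (iii).* We use two pairs of hypotheses and the triangle inequality for $d_1^{\mathcal H}$.

For the first pair, take $\alpha_1=\alpha_2=1$, $m_1=-1$ and $m_2\in\{1-\omega_0,1\}$. Let $\mathbb P(m_2=1)$ be $1/2$ or $1/2+1/(4\sqrt g)$. The divergence of the second data law from the first is at most $1/4$, even if every $m_2$ is revealed. The templates of the second cluster differ by $\omega_0\|R_+-R_-\|_{\mathcal H}/(8\sqrt g)$. Le Cam's two-point bound gives a risk of order at least $g^{-1/2}$.

The second pair matches moments. Let $x_k=-1+k\omega_0/n$ for $k=0,\dots,n$. Lagrange interpolation gives weights $L_k$ such that $\psi(1)=\sum_kL_k\psi(x_k)$ for every polynomial $\psi$ of degree at most $n$. They satisfy

$$
1\le\Sigma:=\sum_k|L_k|\le\sum_k\frac{(2n/\omega_0)^n}{k!\,(n-k)!}\le(4e/\omega_0)^n.
$$

Put $s=1/(2\Sigma)$ and

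$$
\begin{aligned}
\nu_1&=\Sigma^{-1}\sum_k|L_k|\delta_{x_k},&\qquad\nu_2&=\delta_{1-\omega_0},\\
\tilde\nu_1&=\nu_1-s\sum_kL_k\delta_{x_k},&\tilde\nu_2&=\nu_2+s\delta_1.
\end{aligned}
$$

These are positive measures with masses in $[1/2,2]$. Let $\alpha_j$ be the mass of $\nu_j$, let $m_j$ be the mean of $\mathrm{DP}(\nu_j)$, and let $P_j=R_{m_j}$. Define the second parameter in the same way. Both belong to $\Theta$.

Now $p=R_X$, where $X$ is the mean of $\mathrm{DP}(\nu_1+\nu_2)$. The measures $\nu_1+\nu_2$ and $\tilde\nu_1+\tilde\nu_2$ have the same moments of orders $0,\dots,n$. By Section 2.1, so do $X$ and $\tilde X$. Since $R_x^{\otimes n}$ is a polynomial of degree $n$ in $x$, we get $M_\theta=M_{\tilde\theta}$.

However, $\mathbb E\tilde m_2-\mathbb Em_2=\omega_0s/(1+s)$. The templates therefore differ by at least a constant times $(\omega_0/4e)^n$, and so every estimator has risk of at least this order. Combining the two pairs proves (iii). ∎

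### A.5 Proof of Theorem 3.4

Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be finite $\sigma$-fields that generate the Borel sets of $\mathbb Y$. Fix $r\le n$. Let $\mathcal H_r$ consist of the $\mathcal A_r$-measurable members of $\mathcal B$. This class is of VC type, and we let $\hat\theta$ be the corresponding estimator from Theorem 3.3.

For a vector $B=(B_1,\dots,B_r)$ of atoms of $\mathcal A_r$, put

$$
\begin{aligned}
q_\theta(j_1,B)&=\mathbb P_\theta(Z_1=j_1,\,Y_1\in B_1,\dots,Y_r\in B_r)\\
&=\sum_{j_2,\dots,j_r}\mathbb E(w_{j_1}\cdots w_{j_r})\prod_{j\le K}\mathbb E\prod_{i:j_i=j}P_j(B_i).
\end{aligned}
$$

Dirichlet moments are Lipschitz in the parameters. By polarization, each $\mathbb E\prod_iP_j(B_i)$ is a fixed linear combination of moments $\mathbb E(P_jh)^k$ with $h\in\mathcal H_r$ and $k\le r$. So, after relabelling,

$$
\sum_{j,B}|q_{\hat\theta}(j,B)-q_\theta(j,B)|\le C_r\,d_r^{\mathcal H_r}(\hat\theta,\theta).
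$$

Let $\mathcal R_r(\theta)=1-\sum_B\max_jq_\theta(j,B)$. The rule $\hat\psi(B)=\arg\max_jq_{\hat\theta}(j,B)$ then has population risk at most $\mathcal R_r(\theta)+C_rd_r^{\mathcal H_r}(\hat\theta,\theta)$.

Define $\hat Z_{\ell i}$ by applying $\hat\psi$ to the atoms containing $Y_{\ell i},\dots,Y_{\ell,i+r-1}$, with indices taken modulo $n$. There are finitely many possible rules. For each of them, the fraction of wrong labels is an average of $g$ i.i.d. variables in $[0,1]$, whose mean is the population risk. Hence

$$
\mathbb E_\theta\,\mathrm{err}\le\mathcal R_r(\theta)+C_r'(g^{-1/2}+e^{-cn}),
$$

where $C_r'$ does not depend on $\theta$. Let $r=r(g,n)\to\infty$ slowly enough that the last term vanishes. Martingale convergence gives $\mathcal R_r(\theta)\to\mathcal R^*(\theta)$. ∎

### A.6 Proof of Theorem 4.1

We follow the testing argument of Ghosal et al. (2000), with tests supplied by (14). For $L\ge4C_0$, reject $\theta_0$ when $\|\mathbb M_g-M_{\theta_0}\|_*>L\varepsilon/2$. Against the alternatives

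$$
V_L=\{\theta:\|M_\theta-M_{\theta_0}\|_*>L\varepsilon\},
$$

both error probabilities are at most $e^{-L^2g\varepsilon^2/32}$.

Let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to $\theta_0$ for the whole sample, and let $\mathcal E=\int\mathcal L_\theta\,\Pi(\mathrm d\theta)$. Since $\mathbb E_{\theta_0}(\log\mathcal L_\theta)_+\le1$,

$$
\mathbb E_{\theta_0}(-\log\mathcal L_\theta)_+\le g\,\mathrm{KL}(M_{\theta_0}\|M_\theta)+1.
$$

Restrict the integral defining $\mathcal E$ to the set in (4) and apply Jensen's inequality. This gives $\mathbb E_{\theta_0}(-\log\mathcal E)_+\le3g\varepsilon^2$. By Markov's inequality, $\mathcal E\ge e^{-L^2g\varepsilon^2/64}$ except on an event of probability at most $192/L^2$.

Combining this with the test bounds, Fubini's theorem and $g\varepsilon^2\ge1$, we obtain

$$
\mathbb E_{\theta_0}\Pi(V_L\mid Y)\le2e^{-L^2/64}+192/L^2.
$$

Integrating over $L$ gives

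$$
\mathbb E_{\theta_0}\int\|M_\theta-M_{\theta_0}\|_*\,\Pi(\mathrm d\theta\mid Y)\le C\varepsilon.
$$

The two claims now follow from (12) and (15). ∎
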